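# Attention Rewired: The Reach of an Activation Prompt

Claude

*Autonomous unpublished manuscript*

## Abstract

An activation prompt (AP) adds one trainable vector to each token at a single layer of a frozen model. The residual stream carries these vectors to every later attention head. We ask how many heads one AP can rewire when each head is assigned its own arbitrary map from queries to highest-scoring keys. For $H$ Gaussian heads of growing head dimension in width $d$, we find a sharp threshold: $d=3H$ with token normalization and $d=2H$ without it. Above the threshold, every assignment at every sequence length $P$ is realized with inverse-polynomial margin. Below it, for an explicit range of lengths, almost no assignment of permutations is realized even with margin $\exp(-P^{1/5})$. Counting parameters cannot give these constants, since hand-designed heads need only $d=H+4$. In a standard pre-norm Transformer with head dimension $r$, it follows that one large prompt dictates the attention maps of $(1/3+o(1))r$ consecutive blocks.

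## 1 Introduction

Zhang et al. (2026) introduced AP as an extension of visual prompting to intermediate layers. They relate its effectiveness in vision Transformers (ViTs) to the average attention distance, a statistic of the map sending each query to its highest-scoring key. Their theory studies a prompt that redirects attention in a two-layer, single-head model.

In a full ViT, the same prompt is read by hundreds of heads, and each of its vectors serves as both a query and a key in all of them. This raises a question:

> **(Q)** *How many frozen heads can one AP rewire at once, if each head must follow its own prescribed attention map?*

The **closest work** is by Likhosherstov et al. (2021), who construct one fixed head of width $O(\log P)$ whose attention matrix approximates any suitably sparse pattern on a suitable input. Our problem differs in three ways. *First*, we do not choose the weights. *Second*, one set of tokens must serve a number of heads proportional to the width. *Third*, we prescribe the highest-scoring keys rather than the softmax weights, and for this requirement we determine the width up to a factor $1+o(1)$.

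Our **contributions** are:

- We construct prompts that rewire Gaussian heads using three dimensions per head, or two without normalization, at every sequence length (Theorem 1(i)).
- We prove that both constants are optimal, even if the margin may be stretched-exponentially small (Theorem 1(ii)).
- We deduce that the reach of a large AP, measured in blocks, is one third of the head dimension (Corollary 1).

## 2 Related Work

**Prompting frozen attention.** Petrov et al. (2024) show that a prefix cannot change the relative attention among content tokens in the layer where it is inserted. Hsu and Lai (2026) prompt one random head to perform kernel regression by solving linear equations for its logits. Liu et al. (2026) make random Transformers simulate others through the input embedding. Their simulation is content-dependent, and uses width at least $2Hr$ already for one layer of $H$ heads of dimension $r$.

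**Capacity of attention.** Adler (2025) studies how many relations can be stored in trainable query and key weights. Placing keys in convex position so that each can be selected is a standard device; see Sanford et al. (2023). We use its simplest form, a parabola.

**Tools.** Our entropy inequality is a PAC-Bayesian argument (Catoni, 2007), in the spirit of the bounds of Montanari and Zhou (2022) for projections of Gaussian data. Lemma 1 adapts the second-moment approach to random polynomial systems (Subag, 2023). Lemma 6 is a quantitative form of the classical bound on singular points of convex sets (Anderson and Klee, 1952).

## 3 Rewiring by a Prompt: Setup and Rationale

**Frozen model assumption.** Head $h\in[H]$ gives key $x_j$ the score $x_j^\top W_hx_i$ for query $x_i$, where
$$W_h=K_h^\top Q_h/\sqrt r .$$
The matrices $K_h,Q_h\in\mathbb R^{r\times d}$ have independent standard Gaussian entries, and $r\le d$. For unit tokens this is the usual initialization with logits of variance one.

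**Problem setup.** A *routing* is a tuple of maps $\pi_h:[P]\to[P]$. The *margin* of tokens $x_1,\dots,x_P$ for this routing is
$$\min_{h,\ i,\ j\ne\pi_h(i)}(x_{\pi_h(i)}-x_j)^\top W_hx_i .$$
We consider two models and attach a constant $\kappa$ to each:

- In the *ball model*, $|x_i|\le1$ and $\kappa=2$.
- In the *sphere model*, $|x_i|=1$ and $\kappa=3$.

An AP replaces activations $z_i$ by $z_i+\Delta_i$. If the margin is positive, the prompt $\Delta_i=tx_i$ with $t$ large enforces the routing on any given bounded set of inputs. The sphere model describes heads preceded by normalization.

**Why counting is not enough.** Suppose that we could design the heads. Put $t_i=i/P$, and let token $i$ store
$$1,\ t_i,\ t_i^2,\ t_{\pi_1(i)},\dots,t_{\pi_H(i)},$$
with one more coordinate to equalize norms. A rank-two head computes $2t_jt_{\pi_h(i)}-t_j^2$, which is largest at $j=\pi_h(i)$. So width $H+4$ suffices, with inverse-polynomial margin after rescaling. No lower bound valid for all weights can exceed one dimension per head asymptotically.

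## 4 Theoretical Analyses for Width and Layer Effects

Throughout, $H,r\to\infty$ and $d/H\to c\in(0,\infty)$. "With high probability" means with probability tending to one. The construction starts from a direction that has score zero against itself in every head.

**Lemma 1.** *If $c>2$, then with high probability there is a unit vector $b$ with $b^\top W_hb=0$ for all $h$, such that the $2H\times d$ matrix with rows $W_hb$ and $W_h^\top b$ has least singular value at least $1/d$.*

**Theorem 1.** *In either model, the following hold.*

*(i) If $c>\kappa$, then with high probability every routing, for every $P\ge2$, is realized with margin at least $(Pd)^{-C}$. Here $C$ is an absolute constant.*

*(ii) Suppose that $c<\kappa$ and $(\log H)^6\le P\le r^{1/3}$. Let $\pi_1,\dots,\pi_H$ be independent uniform permutations, independent of the weights. With high probability, no tokens realize them with margin at least $\exp(-P^{1/5})$.*

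For example, let $r$ be a positive power of $d$ and $P=\lfloor r^{1/3}\rfloor$. As $c$ falls below $\kappa$, the best margin drops from $d^{-O(1)}$ to at most $\exp(-d^{\Omega(1)})$.

**The layer effect.** Consider a pre-norm Transformer with $d/r$ Gaussian heads per block. Each sublayer updates the stream by $z\mapsto z+f(N(z))$, where $f$ is continuous and $N$ scales every token to unit length.

**Corollary 1.** *Insert an AP before $\ell$ consecutive blocks, where $\ell/r\to a\in(0,\infty)$.*

*(i) If $a<1/3$, then with high probability the following holds. For every routing of the heads in these blocks and every bounded set of inputs, one AP enforces the routing on all those inputs.*

*(ii) If $a>1/3$, take $P$ and the routing as in Theorem 1(ii). With high probability, for every $\Delta$ with nonzero tokens, the margin under the prompt $t\Delta$ has a limit below $\exp(-P^{1/5})$ as $t\to\infty$.*

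*Proof.* Each update $f(N(z))$ is bounded independently of $t$. Hence the normalized token $i$ converges to $\Delta_i/|\Delta_i|$ in every later sublayer, uniformly over bounded inputs. Apply the sphere case of Theorem 1 with $H=\ell d/r$. ∎

Mean subtraction in LayerNorm only replaces $d$ by $d-1$. Within its reach, a prompt sets the attention distance of each head independently. At the common value $r=64$, the asymptotic formula gives about 21 blocks.

**Proof idea.** In the construction (Appx. A), each token satisfies one linear equation per head as a query, and $\kappa-1$ as a key. The converse (Appx. B) shows that every solution pays this price. Tokens that realize random routings must lie close to a subspace of bounded dimension. We find many tokens whose residuals from that subspace are well separated. Convexity then forces each such residual to satisfy $\kappa$ approximate equations in almost every head, which is impossible when $c<\kappa$.

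**Limitations and discussions.** The weights are Gaussian rather than pretrained, and the head dimension grows. With normalization, a sharp softmax would also require a polynomially large inverse temperature. We do not exclude solutions with margin below $\exp(-P^{1/5})$. Corollary 1(ii) concerns prompts that dominate the residual stream, and does not cover smaller prompts that exploit the intervening sublayers.

## 5 Conclusion

One AP can dictate unrelated attention maps in a number of frozen heads proportional to the width, however long the sequence. For Gaussian heads and inverse-polynomial margins, the exact price is two dimensions per head, and normalization adds a third.

## References

- Adler (2025). A capacity-based rationale for multi-head attention. arXiv:2509.22840.
- Anderson and Klee (1952). Convex functions and upper semi-continuous collections. *Duke Math. J.*
- Catoni (2007). *PAC-Bayesian Supervised Classification.* IMS.
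- Hsu and Lai (2026). Training-free universal approximation by prompting random Transformers. arXiv:2608.09558.
- Likhosherstov, Choromanski and Weller (2021). On the expressive power of self-attention matrices. arXiv:2106.03764.
- Liu, Andoni and Hsu (2026). Fixed universal Transformers. arXiv:2605.31423.
- Montanari and Zhou (2022). Overparametrized linear dimensionality reductions. arXiv:2206.06526.
- Petrov, Torr and Bibi (2024). When do prompting and prefix-tuning work? arXiv:2310.19698.
- Sanford, Hsu and Telgarsky (2023). Representational strengths and limitations of Transformers. *NeurIPS.*
- Subag (2023). Concentration for the zero set of large random polynomial systems. arXiv:2303.11924.
- Zhang et al. (2026). Visual prompting reimagined: The power of activation prompts. arXiv:2604.06440.

# Appendix

Constants $C$ may change from line to line. We use the standard singular-value bounds for Gaussian matrices and Gaussian concentration for Lipschitz functions. In particular, with high probability every head satisfies
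$$\|K_h\|,\|Q_h\|\le3\sqrt d,\qquad \|W_h\|_F\le9d,\qquad|\operatorname{tr}W_h|\le d .$$

## A The construction

### A.1 Proof of Lemma 1

For $0<\tau\le1$, let $\phi_\tau$ be the $N(0,\tau^2)$ density and put $w(b)=\prod_h\phi_\tau(b^\top W_hb)$. All estimates below are uniform in $\tau$. Conditioning on the vectors $K_hb$ gives $\mathbb Ew(b)=\zeta^H$, where
$$\zeta=\mathbb Eg(k),\qquad g(k)=\big(2\pi(|k|^2/r+\tau^2)\big)^{-1/2},\qquad k\sim N(0,I_r).$$

**Second moment.** Let $\langle b,b'\rangle=t$, and let $\theta$ be the angle between $k=K_hb$ and $k'=K_hb'$. Given $k,k'$, the two scores are jointly Gaussian with correlation $t\cos\theta$. So each head contributes to $\mathbb Ew(b)w(b')$ a factor at most
$$\mathbb E\,g(k)g(k')(1-t^2\cos^2\theta)^{-1/2}.$$
Since $g$ is even, its Hermite expansion gives $\mathbb Eg(k)g(k')\le\zeta^2+t^2\operatorname{Var}g$. Also $\operatorname{Var}g=o(\zeta^2)$ as $r\to\infty$. The factor is therefore always at most
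$$\zeta^2(1+o(1)t^2)(1-t^2)^{-1/2}.$$
When $t\to0$ we also have $\cos\theta\to0$ in probability, so the factor is at most $\zeta^2(1+o(t^2))$.

The overlap of two uniform unit vectors has density proportional to $(1-t^2)^{(d-3)/2}$. Dominated convergence in the variable $t\sqrt d$ gives $\mathbb E(\int w)^2\le(1+o(1))\zeta^{2H}$, where the integral is the average over the sphere. Thus $\int w\ge\zeta^H/2$ with high probability.

**The singular value.** Fix $b$, and tilt the law of the weights by $w(b)/\zeta^H$. The tilt affects only $K_hb$ and $Q_hb$, each of which now has density $g/\zeta$ relative to the Gaussian law. By Cauchy–Schwarz, each has length below $\sqrt r/d$ with probability at most $C(e/d^2)^{r/4}=o(1/H)$.

On $b^\perp$, the $2H$ rows are independent standard Gaussian vectors multiplied by $|Q_hb|/\sqrt r$ or $|K_hb|/\sqrt r$. Since $c>2$, the singular-value bound holds with tilted probability $1-o(1)$. The vectors $b$ violating it therefore contribute $o(\zeta^H)$ to $\mathbb E\int w$.

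Hence, with high probability, some $b$ satisfies the bound and has $w(b)\ge\zeta^H/4$. This implies $\sum_h(b^\top W_hb)^2\le2\tau^2H\log(C/\tau)$. For fixed $H$, let $\tau\to0$ along a sequence. By Fatou's lemma, infinitely many $\tau$ succeed, with the same probability bound. Compactness gives an exact zero. ∎

### A.2 Proof of Theorem 1(i)

Put $t_i=(P+i)/(4P)$ and $\varepsilon=(Pd)^{-C_0}$, with $C_0$ a large absolute constant.

**Ball model.** By Lemma 1 there are vectors $a_i$ of norm at most $d^2$ such that, for all $h$,
$$b^\top W_ha_i=2t_it_{\pi_h(i)},\qquad a_i^\top W_hb=-t_i^2 .$$
The tokens $x_i=t_ib+\varepsilon a_i$ lie in the unit ball, and
$$x_j^\top W_hx_i=\varepsilon t_i\big(t_{\pi_h(i)}^2-(t_j-t_{\pi_h(i)})^2\big)+O(\varepsilon^2d^5).$$
The margin is at least $\varepsilon/(128P^2)$.

**Sphere model.** Fix a unit vector $x_0$. With high probability, the vectors $x_0,W_1x_0,\dots,W_Hx_0$ have least singular value at least $d^{-C}$. Let $V$ be their orthogonal complement.

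Condition on all $Q_hx_0$ and $W_hx_0$. This reveals $Q_h$ only along $x_0$, and reveals one row of $K_h$ in a suitable basis of $\mathbb R^r$. That row vanishes on $V$. So on $V$ the heads are independent Gaussian heads of dimension $r-1$, scaled by $\sqrt{1-1/r}$. As $\dim V/H\to c-1>2$, Lemma 1 provides $b\in V$.

Now solve, for all $h$,
$$\langle a_i,x_0\rangle=-t_i^2/2,\quad a_i^\top W_hx_0=-\varepsilon t_i^2,\quad b^\top W_ha_i=2t_{\pi_h(i)},\quad a_i^\top W_hb=0 .$$
Solve the first two families in $V^\perp$, then add a vector of $V$ to meet the last two. This gives $|a_i|\le d^C$. All four families of functionals vanish on $b$, so we may take $a_i\perp b$.

For $y_i=x_0+\varepsilon t_ib+\varepsilon^2a_i$, we have $|y_i|^2=1+\varepsilon^4|a_i|^2$ and
$$(y_j-x_0)^\top W_hy_i=\varepsilon^3(2t_jt_{\pi_h(i)}-t_j^2)+\varepsilon^4a_j^\top W_ha_i .$$
The tokens $y_i/|y_i|$ therefore have margin at least $\varepsilon^3/(16P^2)-\varepsilon^4d^C\ge\varepsilon^3/(32P^2)$. ∎

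## B Proof of Theorem 1(ii)

Increase $c$ slightly, so that $d\le cH$ and still $c<\kappa$. Note that $H=\Omega(P^3)$ and $\log d=o(P^{1/5})$.

### B.1 An entropy inequality

Suppose that tokens with the stated margin exist. Write them as $Ox_i$, where $x_i\in\mathbb R^P$ and $O:\mathbb R^P\to\mathbb R^d$ is an isometry.

Put $\varepsilon_0=e^{-P^{1/5}}/(10^3d)$. Add $\varepsilon_0$ to every singular value of the matrix $(x_1,\dots,x_P)$, round its entries to multiples of $\varepsilon_0/P$, and rescale its columns back to the ball or sphere. The margin stays positive. We may therefore assume that:

- the configuration $(x_i)$ belongs to a fixed list of size $\exp(O(P^{2.2}))$;
- each $x_i$ is at distance at least $1/R$ from the span of the others, where $R=\exp(2P^{1/5})$.

Let $h$ be uniform in $[H]$, and write $\pi=\pi_h$ and $G(u,v)=(Ou)^\top W_hOv$. For a subspace $F\subset\mathbb R^P$ and $0<\delta\le1$, define the smoothed form $G^\delta$ on $F$ by replacing $O|_F$ with $O|_F+\delta\Xi$. Here $\Xi$ has fresh $N(0,1/d)$ entries. The symbols $\Pr$ and $\mathbb E$ now refer to $h$ and to auxiliary choices such as $\Xi$, with the weights and permutations held fixed.

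A *null law* is the law of $(\pi,M+\Gamma/4)$. Here $\pi$ is a uniform permutation, $M$ is any fixed bilinear form on $F$, and $\Gamma$ is an independent form with standard Gaussian entries.

**Lemma 2.** *With high probability, the following hold for all $O$.*

*(a) For all $i\ne i'$, the pairs $(\pi i,\pi i')$ and $(\pi^{-1}i,\pi^{-1}i')$ are within $o(1)$ of uniform in total variation.*

*(b) $\mathbb E|G(u,v)|\le C|u||v|$ for $u,v$ not depending on $h$.*

*(c) $\mathbb E|G^\delta(u,v)-G(u,v)|\le C\delta$ for unit $u,v\in F$, which may depend on $h$.*

*Moreover, fix $F$, $\delta$ and a test function $\varphi$ with $|\varphi|\le P^2$. Let $\Lambda$ be the supremum of $\log\mathbb E_{\rm null}e^\varphi$ over null laws. With probability at least $1-e^{-H}$, all $O$ satisfy*
$$\mathbb E\varphi(\pi,G^\delta)\le c\dim F\,\log(2/\delta)+\Lambda+2.\tag{1}$$

*Proof.* (a) Each distance has expectation $O(P/\sqrt H+1/P)$. Apply the bounded-differences inequality and a union bound.

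(b) For fixed unit $u,v\in\mathbb R^d$, the variables $u^\top W_hv$ are independent and uniformly subexponential. Take a union bound over two $1/4$-nets of size $9^d$.

(c) For a fixed contraction $O$, the sum $\sum_h\|Q_hO\|$ exceeds $3H\sqrt r$ with probability at most $e^{-Hr/2}$. A net of size $5^{Pd}$ makes this bound uniform, up to a factor two. The same holds for $K_h$. For a given head, the expected error over $\Xi$ is at most
$$\delta\,\frac{\|W_hO\|+\|W_h^\top O\|}{\sqrt d}+C\delta^2\,\frac{|\operatorname{tr}W_h|+\|W_h\|_F}{d}.$$
Its average over $h$ is at most $C\delta$.

For (1), fix $S:F\to\mathbb R^d$ with $S^\top S\succeq I/2$. Given $K_hS$, the form $S^\top W_hS$ is Gaussian with covariance $(S^\top K_h^\top K_hS/r)\otimes S^\top S$. This covariance is at least $I/16$ except with probability $e^{-r/10}$, and then the conditional law is a mixture of null laws. Since $r\ge P^3$, the mean of $e^{\varphi(\pi_h,S^\top W_hS)}$ over weights and permutations is at most $2e^\Lambda$.

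Put $f(S)=\sum_h\varphi(\pi_h,S^\top W_hS)$ for such $S$, and $f(S)=H\Lambda$ otherwise. Let $\nu$ give $S$ independent $N(0,(1+\delta^2)/d)$ entries. By Markov's inequality, $\int e^f\,d\nu\le(2e^{\Lambda+1})^H$ with probability at least $1-e^{-H}$.

The law of $O|_F+\delta\Xi$ has relative entropy $\frac d2\dim F\log(1+\delta^{-2})$ with respect to $\nu$. It satisfies $S^\top S\succeq I/2$ except with probability $e^{-\Omega(d)}$. The Donsker–Varadhan inequality now gives (1). ∎

Suppose that an event $\mathcal A$ has probability at most $p_0$ under every null law, where $e^{-P^2}\le p_0<1$. Taking $\varphi=\log(1/p_0)\mathbf 1_{\mathcal A}$ gives
$$\Pr\big((\pi,G^\delta)\in\mathcal A\big)\log(1/p_0)\le c\dim F\,\log(2/\delta)+3.\tag{2}$$

Every test used below is specified by the configuration, a bounded number of subsets and maps of $[P]$, and a bounded number of constants. The constants can be taken to be rationals of height at most $P$. This gives $\exp(O(P^{2.2}))=e^{o(H)}$ possible tests, so with high probability (1) holds for all of them.

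If the theorem fails, we can thus fix a sequence of weights, permutations and tokens that have positive margin and satisfy all these inequalities. We derive a contradiction along this sequence.

Fix constants $\alpha,\mu\in(0,1/50)$. We write $X=O_p(1)$ if $\limsup\Pr(|X|>T)\le f(T)$ for a function $f(T)\to0$ that depends on $c$ and $\alpha$ **but not on $\mu$**. We write $o_p(1)$ for convergence to zero in probability.

### B.2 Routed and free pairs

Partition a set of at least $\alpha P/2$ indices into blocks of size at least two. Draw $i$ uniformly from the set, and $i'$ uniformly from the rest of its block. We compare two laws for a further pair $(j,j')$:

- Under the *routed law*, $(j,j')=(\pi i,\pi i')$.
- Under the *free law*, $(j,j')$ is uniform in $[P]^2$ and independent of everything else.

**Lemma 3.** *Let $u,v$ be vectors determined by $(i,i',j,j')$.*

*(a) If $|u||v|\le1$, then $\Pr_{\rm routed}(|G(u,v)|>T)\le C_\alpha/\log T$ for each constant $T\ge2$.*

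*(b) Suppose that $u,v$ have norm at most $R^2$ and lie in a fixed subspace of dimension at most $P^{0.7}$. For constants $t$ and $\varepsilon>0$, the probability of $G(u,v)>t+\varepsilon$ under either law is at most $o(1)$ plus three times the probability of $G(u,v)>t$ under the other.*

*The same statements hold with $\pi^{-1}$ in place of $\pi$.*

*Proof.* Choose a random maximal matching inside every block. The law of a uniform matched pair is within a factor $3/2$ of the law of $(i,i')$. So it suffices to treat a fixed family of at least $\alpha P/6$ disjoint ordered pairs.

(a) Take $F=\mathbb R^P$ and $\delta=1$. Let $Y$ count the pairs whose routed value of $|G^\delta(u,v)|$ exceeds $T/2$. Let $\bar Y$ be its mean when the form is fixed and $\pi$ is replaced by a uniform random *map*. Put $\varphi=Y\log T-T\bar Y$.

For a random map the pairs are independent, so $e^\varphi$ has mean at most one. A uniform permutation has density at most $P^P/P!\le e^P$ relative to a random map, so $\Lambda\le P$. Lemma 2(b,c) gives $T\,\mathbb E\bar Y\le CP$. Hence (1) yields $\mathbb EY\le CP/\log T$. Lemma 2(c) removes the smoothing.

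(b) Take the given subspace and $\delta=\exp(-P^{1/4})$, so the smoothing error is $o_p(1)$. Let $Y$ count the routed pairs with $G^\delta(u,v)>t+\varepsilon/2$, and let $\bar Y$ be its mean over uniform permutations. A transposition changes $Y$ by at most two. Azuma's inequality gives $\Lambda=O(P^{0.96})$ for $\varphi=\pm P^{-0.02}(Y-\bar Y)$. By (1), $|\mathbb E(Y-\bar Y)|=O(P^{0.98})$. ∎

Truncation, together with Lemmas 2(a,b) and 3(a), gives the following rule under both laws:
$$\text{if }|u||v|\text{ is }O_p(1)\text{ or }o_p(1),\text{ then so is }G(u,v).\tag{3}$$

### B.3 The tokens are locally low-dimensional

Let $\rho_i$ be the least radius of a closed ball about $x_i$ containing at least $\mu P$ tokens. Scan these balls by increasing radius, and keep each one that is disjoint from those already kept. This gives at most $1/\mu$ centres, and assigns to each $i$ a centre $\omega_i$ with $|x_i-\omega_i|\le2\rho_i$.

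Put $v_i=(x_i-\omega_i)/\rho_i$. Let $F_1$ be spanned by the eigenvectors of $\sum_iv_iv_i^\top$ with eigenvalue above $P^{0.4}$, so that $\dim F_1\le4P^{0.6}$. Let $w_i$ be the component of $v_i$ orthogonal to $F_1$.

**Lemma 4.** *For uniform $i$, we have $|w_i|=o_p(1)$.*

*Proof.* Otherwise, along a subsequence, there are $\beta>0$ and a set $S$ of at least $\beta P$ indices with $|w_i|\ge\beta$. Put $X_{ji}=G(v_j,v_i)$.

With $(j,j')=(\pi i,\pi i')$, call a pair $i\ne i'$ *crossing* if
$$\omega_i=\omega_{i'},\qquad\omega_j=\omega_{j'},\qquad(\rho_i-\rho_{i'})(\rho_j-\rho_{j'})\le0.$$
Positive margin implies $G(x_j-x_{j'},x_i-x_{i'})>0$. Expanding this shows that, for a crossing pair and $T>0$,
$$X_{ji},X_{j'i'}\le T\quad\Longrightarrow\quad\min(X_{j'i},X_{ji'})<T.\tag{4}$$

**Crossing pairs are abundant.** Call $\pi$ *regular* if $|S\cap\pi^{-1}S|\ge3\beta^2P/4$ and every set of $\beta^2P/2$ indices contains at least $\beta'P^2$ crossing pairs.

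Among $k$ indices with no crossing pair, at least $\mu^2k$ share both centres, and their radii are ordered exactly as the radii of their images. For a uniform permutation this has probability at most $2^k/\lceil\mu^2k\rceil!$. Choose a constant $k$ making this less than $e^{-13}(\beta^2/4)^k$. With probability at least $1-e^{-13}$, at most a fraction $(\beta^2/4)^k$ of the $k$-sets have no crossing pair.

In that case, any set of density $\beta^2/2$ contains a constant fraction of all $k$-sets that have a crossing pair, and double counting supplies a constant $\beta'>0$. The first condition of regularity follows from Chebyshev's inequality. By (2) with $F=0$, at least $3/4$ of the heads are regular.

**An event that is too likely.** Take $F=\mathbb R^P$ and $\delta=P^{-3}$. Let $\mathcal A$ be the following event for a permutation and a form:

- $\pi$ is regular, and $P^{-2}\sum_{i,j}|X_{ji}|\le T$;
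- for some $I\subset S\cap\pi^{-1}S$ of size at least $\beta^2P/2$, every crossing pair in $I$ has $\min(X_{j'i},X_{ji'})\le T+1$.

For a large constant $T$, Lemmas 2 and 3(a) and implication (4) show that $(\pi,G^\delta)\in\mathcal A$ with probability at least $1/4$.

Under a null law, $X_{ji}=X'_{ji}+\Gamma(w_j,w_i)/4$, where the two arrays are independent. The map $\Gamma\mapsto(\Gamma(w_j,w_i))_{ji}$ has norm at most $P^{0.4}$. By concentration, the average of $|\Gamma(w_j,w_i)|$ is at most $5$ except with probability $e^{-\Omega(P^{1.2})}$. So we may fix a regular $\pi$, a set $I$, and an array $X'$ with average absolute value at most $T+2$.

For at least half of the crossing pairs in $I$, both relevant entries of $X'$ are bounded by a constant. The two corresponding Gaussian terms have variance at least $\beta^4/16$. Their correlation is at most $1/2$ in absolute value for all but $o(P^2)$ pairs, because $\sum_{i,i'}\langle w_i,w_{i'}\rangle^2\le4P^{1.4}$. Hence
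$$P^{-2}\sum_{\text{crossing pairs in }I}\min\Big\{1,\big(\min(X_{j'i},X_{ji'})-T-1\big)_+\Big\}$$
has mean bounded below by a positive constant. It is $O(P^{-0.6})$-Lipschitz in $\Gamma$, so it vanishes with probability $e^{-\Omega(P^{1.2})}$.

A union bound over the $2^P$ sets $I$ gives $\mathcal A$ null probability $e^{-\Omega(P^{1.2})}$. This contradicts (2), whose right side is $O(P\log P)$. ∎

### B.4 A subspace of bounded dimension

Let $D_i$ be a median of the distance from $x_i$ to the span of $\lceil\sqrt P\rceil$ independent uniform tokens. Then $D_i\ge1/R$. With positive probability, the union of $\lceil2\log_2P\rceil$ such samples spans a space $F_2$ with $\operatorname{dist}(x_i,F_2)\le D_i$ for all $i$. Fix such a space, and put
$$F_*=F_1+F_2+\operatorname{span}(\omega_i),\qquad A_i=\min\{D_i,\ \rho_i(|w_i|+1/P)\}.$$
Then $\dim F_*\le P^{0.7}$, $\operatorname{dist}(x_i,F_*)\le A_i$, and $1/(PR)\le A_i\le1$.

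Call the $\lceil\alpha P\rceil$ indices with the largest ratios $A_i/\rho_i$ *top*, and let $\sigma$ be the least of those ratios. Lemma 4 gives $\sigma\to0$.

**Probes.** Call $(j,j')$ *low* if neither index is top and $|x_j-x_{j'}|\ge\max(\rho_j,\rho_{j'})$. The distance condition fails for at most a fraction $2\mu$ of all pairs. For a low pair, define the *probes*
$$u=\frac{x_j-x_{j'}}{|x_j-x_{j'}|},\qquad p=x_j .$$
For other pairs set $u=p=0$. Both probes lie within $2\sigma$ of $F_*$.

The *readouts* of a vector $y$ are the first $\kappa$ of
$$G(u,y),\qquad G(y,u),\qquad G(y,p).$$
For the first readout the routed law uses $\pi$, and for the others it uses $\pi^{-1}$. Positive margin then says:
$$\text{every routed readout of }x_i-x_{i'}\text{ is nonnegative.}\tag{5}$$

**Three families of differences.** Let $s_i$ be the largest integer power of two not exceeding $A_i$. Group the top indices into $O(P^{1/5})$ *classes* according to $(\omega_i,s_i)$, and discard singletons. Consider the following vectors $z=z_{ii'}$:

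1. $z=(x_i-x_{i'})/s_i$, with the classes as blocks.
2. $z=(x_i-x_{i'})/(\sigma|x_i-x_{i'}|)$ if $(i,i')$ is low, and $z=0$ otherwise, with $[P]$ as one block.
3. $z=(x_i-x_{i'})/\sigma$ if neither index is top, and $z=0$ otherwise, with $[P]$ as one block.

In each family, $|z|\le8/\sigma$, $\operatorname{dist}(z,F_*)\le4$, and $z_{i'i}=-z_{ii'}$.

**Lemma 5.** *In each family, the free readouts of $z$ are $O_p(1)$. Moreover, there is a space $E$, spanned by at most $m_0(c)$ token differences, such that $\operatorname{dist}(z,E)=O_p(1)$ in all three families.*

*Proof.* Let bars denote projection onto $F_*$. By (3),
$$G(u,z)-G(\bar u,\bar z)=G(u-\bar u,z)+G(\bar u,z-\bar z)=O_p(1)$$
under both laws. By (5), the negative part of $G(\bar u,\bar z)$ is $O_p(1)$ under the routed law. Lemma 3(b) transfers this to the free law. There, exchanging $i$ and $i'$ reverses the sign, so $G(u,z)=O_p(1)$. The other readouts are treated in the same way.

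Choose $m=m_0(c)$, and then $\eta>0$, such that $(1-5m\eta)\kappa(m-2)>cm$. Call a fixed vector *quiet* if its free readouts all lie in $[-1,1]$ with probability at least $1-\eta$. Let $\mathcal Z$ consist of the quiet vectors $z/T$, with $T$ a positive integer and $z$ from any family. By Markov's inequality, the least $T$ making $z/T$ quiet is $O_p(1)$.

Choose $y_1,\dots,y_m\in\mathcal Z$ greedily, so that $y_k$ has the greatest distance $t_k$ from the span of its predecessors. It suffices to bound $t_m$ in terms of $c$, since we can then take $E=\operatorname{span}(y_1,\dots,y_{m-1})$.

Suppose $t_m>0$, and let $g_k$ be the Gram–Schmidt vectors. Greedy selection gives $|\langle y_k,g_l\rangle|\le t_l$. By induction, a linear functional bounded by one on all $y_k$ is bounded by $2^{k-1}$ on $t_kg_k$. Its norm on their span is therefore at most $m2^m/t_m$.

In the sphere model, $\langle x_j,x_{j'}\rangle$ has nonnegative mean, so it is at least $-1/2$ for at least a third of all pairs. For such a low pair, $0\le\langle u,p\rangle\le\sqrt3/2$. Thus, in either model, at least a quarter of the pairs are low and, if $\kappa=3$, have this extra property. Fix one such pair for which all readouts of all $y_k$ lie in $[-1,1]$ with probability at least $1-4m\eta$ over $h$.

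If $\kappa=3$, orthonormalize $p$ against $u$, which increases this bound to at most $4$. Choose $m-2$ orthonormal vectors in $\operatorname{span}(y_k)$ orthogonal to the probes. Let $F$ be their span together with the probes, so that $\dim F\le m$.

Suppose $t_m\ge4m2^m/\delta$. By Lemma 2(c), the $\kappa(m-2)$ smoothed readouts of these vectors are all $O(\delta)$ with probability at least $1-5m\eta$. Under a null law they are independent Gaussians of variance $1/16$. So (2) gives
$$(1-5m\eta)\,\kappa(m-2)\log\frac1{C\delta}\le cm\log\frac2\delta+3,$$
with $C=C(c)$. This is false for a small constant $\delta=\delta(c)$, which bounds $t_m$. ∎

### B.5 Inequalities for the residuals

Choose a uniform base index $b$ in each class, and a uniform non-top index $j_0$. We can fix these choices so that the conclusions of Lemma 5 hold with $i'=b$ in family 1 and $i'=j_0$ in family 3. To see this, take thresholds with tail probabilities $O(4^{-k})$ and apply Markov's inequality at levels $O(2^{-k})$.

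Add $x_{j_0}$ to $E$. By families 2 and 3, both probes now lie at distance $\sigma\,O_p(1)$ from $E$. For top $i$, write
$$(x_i-x_b)/s_i=e_i+a_i,\qquad e_i\in E,\quad a_i\perp E.$$
For uniform top $i$, the residual satisfies $|a_i|=O_p(1)$. By Lemma 5 and (3), the free readouts of $e_i$ are also $O_p(1)$.

**Cells.** After discarding $o(P)$ indices, each remaining $e_i$ has free readouts bounded by $\log P$ with probability $1-o(1)$, uniformly in $i$. In each class, choose among the remaining $e_i$ a basis of their span with maximum volume. All coordinates in this basis lie in $[-1,1]$.

Split each class into *cells* using coordinate cubes of side $\log^{-2}P$. There are at most $P^{0.21}$ cells. Discard those with fewer than $\sqrt P$ members, which loses $o(P)$ indices. From now on the cells are the blocks.

Within a cell, $|e_i-e_{i'}|=o(1/\sigma)$, and the free readouts of $e_i-e_{i'}$ are $o_p(1)$. By (3), projecting the probe onto $E$ changes these readouts by $o_p(1)$ under both laws. Lemma 3(b), applied in $E$, shows that the routed readouts of $e_i-e_{i'}$ are $o_p(1)$ as well.

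Define $q_i,k_i\in E$ by
$$\langle y,q_i\rangle=G(y,a_i),\qquad\langle y,k_i\rangle=G(a_i,y)\qquad(y\in E).$$
Both are $O_p(1)$. Since $\sigma\to0$, projecting the probe onto $E$ also changes the readouts of $a_i-a_{i'}$ by $o_p(1)$. So (5) gives the first $\kappa$ of the routed inequalities
$$\langle u,q_i-q_{i'}\rangle\ge-o_p(1),\quad\langle u,k_i-k_{i'}\rangle\ge-o_p(1),\quad\langle p,k_i-k_{i'}\rangle\ge-o_p(1).\tag{6}$$

The next lemma turns nearly tight inequalities into a loss of volume.

**Lemma 6.** *Let $Z\subset\mathbb R^n$ be defined by linear inequalities, and let $t\in\{1,2\}$ and $\delta\le1$. Let $Z'$ consist of the points of $Z$ with norm at most $B$ at which some $t$ inequalities have slack at most $3\delta$, with normals forming a matrix whose $t$ singular values lie in $[1/2,2]$. Then the $C_1\delta$-neighbourhood of $Z'$ has volume at most $C(n,B,C_1)\delta^t$.*

*Proof.* Divide $Z'$ into a bounded number of groups, within each of which the chosen normals differ by at most $1/10$. Let $\nu_1,\dots,\nu_t$ be the normals of one member of a group. Any $y,y'$ in that group satisfy each other's nearly tight inequalities, so
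$$|\langle\nu_l,y-y'\rangle|\le3\delta+|y-y'|/10.$$
Hence $|y-y'|\le C(\delta+|\Pi(y-y')|)$, where $\Pi$ projects onto the orthogonal complement of the $\nu_l$. The group is therefore covered by $O(\delta^{t-n})$ balls of radius $O(\delta)$. ∎

### B.6 Completion of the proof

Choose constants in the following order.

1. Choose $\varepsilon\in(0,1/200)$ with $(1-11\sqrt\varepsilon)(1-\sqrt\varepsilon)\kappa>c$, and put $\alpha=\varepsilon/2$.
2. Choose $B$ with $\Pr(|a_i|+|q_i|+|k_i|>B)\le\varepsilon$ for large $P$.
3. By Lemma 2(c), choose $C_1$ such that, when $|a_i|\le B$, smoothing moves $q_i$ and $k_i$ by at most $C_1\delta$ except with probability $\varepsilon$.
4. Choose $\delta$ small, then an integer $L$ large, and finally $\mu\le\varepsilon/(4L)$.

This order is legitimate because neither $m_0$ nor our $O_p$ bounds depend on $\mu$.

**Thin sets.** Given $h$, call $i$ *usable* if $|a_i|+|q_i|+|k_i|\le B$ and neither $\pi i$ nor $\pi^{-1}i$ is top. The *colour* of a usable index consists of grid points $\hat q_i,\hat k_i$ within $\delta$ of $q_i,k_i$, and a grid point within $1/10$ of the projection of $x_{\pi^{-1}i}$ onto $E$. The number $N$ of colours is bounded in terms of $m_0$, $B$ and $\delta$. Take $L\ge N/\varepsilon$.

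Draw $L$ independent uniform representatives from each cell. The probability that $i$ is usable but shares its colour with no representative of its cell is at most $N/L\le\varepsilon$.

Let $Z_i^q\subset E$ be defined by the inequalities $\langle u,y-\hat q_{i'}\rangle\ge-2\delta$, where $i'$ ranges over the usable representatives of the cell and $u$ is the routed probe. Define $Z_i^k$ in the same way from the other $\kappa-1$ inequalities in (6). These polyhedra depend on $h$ only through $\pi$ and the list of representatives' colours. There are at most $(N+1)^{LP^{0.21}}$ such lists.

With probability at least $1-5\varepsilon$, all of the following hold:

- $i$ is usable and shares its colour with a representative $i'$;
- both routed pairs associated with $(i,i')$ are low, and their probes are within $1/100$ of $E$;
- $q_i\in Z_i^q$ and $k_i\in Z_i^k$.

Here we used Lemma 2(a), inequalities (6), and a union bound over the $L$ representatives.

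The inequalities coming from $i'$ then have slack at most $3\delta$. In the sphere model, equality of colours also gives $\langle u,p\rangle=|x_j-x_{j'}|/2\le1/8$. So $q_i$ lies in the set $(Z_i^q)'$ of Lemma 6 with $t=1$, and $k_i$ lies in $(Z_i^k)'$ with $t=\kappa-1$. We say that $i$ *succeeds* when all of this happens.

Fix representatives for which the average failure probability is at most $5\varepsilon$. Let $\mathcal T$ consist of the bases and the tokens used to define $E$, so that $|\mathcal T|=O(P^{1/5})$. At least $\alpha P/3$ indices outside $\mathcal T$ each fail with probability at most $10\varepsilon$. Call them *good*.

**Well-separated residuals.** Sample $\lceil\sqrt P\rceil$ independent uniform tokens. By the definition of $D_i$, each sampled token is good and at distance at least $D_i\ge s_i$ from the span of the others with probability at least $\alpha/6$. So there is a set $J$ of $m\ge\alpha\sqrt P/6$ good indices, each at distance at least $s_i$ from the span of the rest.

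Modulo the span of the tokens in $\mathcal T$, the residual $a_i$ equals $x_i/s_i$. Thus for every $J'\subset J$,
$$\operatorname{vol}(a_i:i\in J')\ \ge\ \frac{\operatorname{vol}(x_i:i\in J'\cup\mathcal T)}{\operatorname{vol}(x_i:i\in\mathcal T)\prod_{i\in J'}s_i}\ \ge\ R^{-|\mathcal T|}=e^{-o(m)}.\tag{7}$$

**The contradiction.** Let $F=E+\operatorname{span}(a_i:i\in J)$, which has dimension $m+O(1)$. Let $\mathcal A$ be the event that, for some list of colours and some $J'\subset J$ with $|J'|\ge(1-\sqrt\varepsilon)m$, all $q_i$ and $k_i$ with $i\in J'$ lie within $C_1\delta$ of $(Z_i^q)'$ and $(Z_i^k)'$ respectively. By Markov's inequality, $(\pi,G^\delta)\in\mathcal A$ with probability at least $1-11\sqrt\varepsilon$.

Under a null law, $(q_i,k_i)_{i\in J'}$ consists of $2\dim E$ independent Gaussian vectors, because $a_i\perp E$. Each has covariance $(\langle a_i,a_{i'}\rangle)/16$. By (7), their joint density is at most $C^m$. There are at most $2^m$ sets $J'$ and $e^{o(m)}$ lists of colours. Lemma 6 therefore bounds the null probability of $\mathcal A$ by
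$$C^m\delta^{\kappa(1-\sqrt\varepsilon)m},$$
where $C$ does not depend on $\delta$. Applying (2) and dividing by $m$ gives
$$(1-11\sqrt\varepsilon)\Big(\kappa(1-\sqrt\varepsilon)\log\frac1\delta-\log C\Big)\le c\log\frac2\delta+o(1).$$
By the choice of $\varepsilon$, this is false for small $\delta$. Theorem 1(ii) follows. ∎
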